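\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}

\title{\bf An $n\log n$ Lower Bound for the Compact Genetic Algorithm\\
on Every Function with a Unique Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the theory of evolutionary computation, the compact genetic algorithm (cGA) is the basic
example of an estimation-of-distribution algorithm. With step size $1/K$ and $K$ polynomial in
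$n$, it needs $\Omega(K\sqrt n+n\log n)$ iterations on the $n$-bit \textsc{OneMax} function
[Sudholt and Witt (2019)]. Doerr (2021) extended this to jump functions, and showed that the
usual domination arguments cannot extend it to all functions with a unique optimum. We prove
the bound for all such functions. It also holds for noisy fitness values and non-transitive
comparisons, and it is tight for the best function and the best $K$. The proof treats the cGA
as a noisy iterative algorithm with bounded updates. We replace a few coordinates of its
trajectory by decoys, and bound the mutual information between the trajectory and the set of
decoys by the method of Pensia, Jog, and Loh (2018). The bound implies that no fitness function
can prevent genetic drift when $K=o(\sqrt n\log n)$.
\end{abstract}

\section{Introduction}

Estimation-of-distribution algorithms optimize a function by sampling from a probabilistic
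model and moving the model toward the better samples. The compact genetic algorithm
(cGA)~\cite{HLG99} does this for a fitness function $f:\{0,1\}^n\to\mathbb R$ with a product
model. It draws two strings, and moves each of its $n$ bit frequencies by $1/K$ toward the
fitter string wherever the two differ. A basic question about any such heuristic is how fast it
can be on the most favorable function with a unique optimum. For unbiased mutation-based
algorithms, the answer is of order $n\log n$~\cite{LW12}. For the $(1+1)$ evolutionary
algorithm, the function $\textsc{OneMax}(x)=\sum_j x_j$ is known to be the easiest
one~\cite{DJW12}.

In this paper, we answer the question for the cGA. For every $K$ and every $f$ with a unique
optimum, the expected runtime is $\Omega(n\log n)$. For polynomially bounded $K$, it is
$\Omega(K\sqrt n+n\log n)$. The main step is a statement about genetic drift: if $K$ is at most
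a small multiple of $\sqrt n\log n$, then with probability close to one, at least $\sqrt n$
frequencies reach the wrong end of their range, whatever $f$ may be.

Earlier bounds of order $n\log n$ were specific to the function. Droste~\cite{Dro06} proved a
general bound of order $K\sqrt n$ for the cGA without frequency borders. Sudholt and
Witt~\cite{SW19} proved $\Omega(K\sqrt n+n\log n)$ for \textsc{OneMax}, by showing that many
frequencies reach the wrong border and then applying a coupon collector argument. We use their
second step. Lengler et al.~\cite{LSW21} improved the \textsc{OneMax} bound for intermediate
$K$, and Krejca and Witt~\cite{KW20} proved an analog of the bound of~\cite{SW19} for the
univariate marginal distribution algorithm. The closest work is by Doerr~\cite{Doe21}, who
proved the bound for jump functions when $K=\Omega(\log n)$, showed that the domination
arguments used for mutation-based algorithms fail for the cGA, and left the general case open.
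To our knowledge, it has remained open. The difficult range is
$\sqrt n\lesssim K\ll\sqrt n\log n$. There, only a small fraction of the frequencies go astray,
and a function might use the other frequencies as a memory in order to find and rescue them.

Our approach comes from learning theory. Pensia et al.~\cite{PJL18} considered iterations that
add a bounded update and independent noise. They used the chain rule to split the information
between the data and the trajectory into one term per step, and bounded each term by the size
of the update relative to the noise. Their argument allows an arbitrary update function, which
is what a bound for all $f$ requires. In the cGA, selection supplies a bounded update and
sampling supplies the noise. As ``data'' we plant a sparse random set of coordinates, whose
trajectories are replaced by decoys that run to the wrong border. The information bound shows
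that this set cannot be recovered from the resulting trajectory. It could be recovered if few
genuine frequencies reached the wrong border, so many of them must. Two further ingredients are
needed. The noise of the cGA is dependent across coordinates, and we show that most of the
dependence disappears over blocks of iterations. The update also depends on the coordinates
that the decoys conceal, and we show that it can be estimated accurately nonetheless.

Section~\ref{SecSetting} defines the algorithm and the planting experiment.
Section~\ref{SecMain} proves the information bound and deduces the runtime bound.
Section~\ref{SecExamples} gives examples, and Section~\ref{SecConclusion} lists some open
questions. The supporting lemmas are proved in the appendices.

\section{Problem setting}
\label{SecSetting}

Logarithms are natural, and $n$ is always sufficiently large. The letter $C$ denotes absolute
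constants that may change from line to line. We write $H$ for entropy, $D$ for relative
entropy, and $d(a\|b)$ for the relative entropy between Bernoulli laws. We also use
$D_2=\log(1+\chi^2)$ and $\Hel^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

\subsection{Preliminaries}

The cGA starts from $p_0=(\frac12,\dots,\frac12)$. In iteration $t=0,1,\dots$, it draws two
independent strings from $\bigotimes_j\mathrm{Ber}(p_{t,j})$ and declares one of them the
winner. We record the $j$th bits of the winner and the loser, in this order, as a
\emph{letter} $Y_{t,j}\in\Sigma:=\{00,01,10,11\}$. For a letter $z=z_1z_2$, put
$\delta(z)=z_1-z_2$ and $|z|=z_1+z_2$. The update is
\begin{equation}\label{EqnUpdate}
p_{t+1,j}=\clip\big(p_{t,j}+\delta(Y_{t,j})/K\big),
\end{equation}
where $\clip$ is the projection onto $[\frac1n,1-\frac1n]$. The process runs forever. The
\emph{runtime} $T^*$ is the number of iterations until a fixed target string is first sampled.
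Since the algorithm is symmetric under complementing bits, we take the target to be
$(1,\dots,1)$. We make the standard assumption on $K$~\cite{SW19,Doe21}:

\begin{assumption}\label{AssGrid}
The number $K(\frac12-\frac1n)$ is a positive integer. Thus all frequencies lie in the grid
$\G=\{\frac1n,\frac1n+\frac1K,\dots,1-\frac1n\}$.
\end{assumption}

For $q\in\G$, let $\nu_q=\mathrm{Ber}(q)^{\otimes2}$, let $\beta_q$ be the law of $|z|$ under
$\nu_q$, and let $v(q)=2q(1-q)\in[\frac1n,\frac12]$. For $p\in\G^n$, we write $\nu_p$ and
$\beta_p$ for the product measures. Let $\pi_{q,A}$ be the law on $\Sigma$ that agrees with
$\nu_q$ on $00$ and $11$, and gives masses $v(q)A$ and $v(q)(1-A)$ to $10$ and $01$. The
\emph{neutral walk} is a single coordinate of~\eqref{EqnUpdate} whose letter is drawn from
$\nu_q$ when the frequency is $q$. We call $q$ \emph{central} if $q\in[\frac14,\frac34]$.

\subsection{Information inequalities}

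We freely use data processing, convexity, and the inequalities
$\Hel^2\le D\le D_2\le\chi^2$. If $S$ and $U$ are measurable with respect to a $\sigma$-field
$\F$, and $Q_U$ is any law depending only on $U$, then
\begin{equation}\label{EqnGolden}
I(S;V\mid U)\le\E\,D(P_{V|\F}\,\|\,Q_U).
\end{equation}
This takes the place of the maximum entropy step in~\cite{PJL18}. We will build $Q_U$ from an
estimate of the update, as Negrea et al.~\cite{Neg19} did for Langevin dynamics. The
Donsker--Varadhan inequality gives $\E_P\log(R/Q)\le D(P\|R)+\log\E_R(R/Q)$, and hence
\begin{equation}\label{EqnTriangle}
D(P\|Q)\le 2D(P\|R)+D_2(R\|Q).
\end{equation}

\subsection{Class of selection rules}

\begin{assumption}\label{AssRule}
There is a fixed function $h$ with values in $[0,1]$ and $h(x,x')+h(x',x)=1$ such that, given
the past and the two samples $x,x'$, the sample $x$ wins with probability $h(x,x')$.
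\end{assumption}

We regard $h$ as a function on $\Sigma^n$. Given the past, $Y_t$ has density $2h\le2$ with
respect to $\nu_{p_t}$. A fitness function corresponds to
$h(x,x')=1\{f(x)>f(x')\}+\frac121\{f(x)=f(x')\}$. Breaking ties in favor of the first sample
gives the same law for $Y_t$.

For $u\in\{0,1,2\}^n$, let $F_j(u)$ be the average of $h(y)$ over all $y$ with $y_j=10$ and
$|y_i|=u_i$ for $i\ne j$. It does not depend on $u_j$. Define
\[
A_j(p)=\E_{\beta_p}F_j,\qquad e_j(p)=\E_{\beta_p}(2F_j-1)^2\ \ge\ (2A_j(p)-1)^2 .
\]
Given the past, $Y_{t,j}$ has law $\pi_{p_{t,j},A_j(p_t)}$. The updates are bounded in the
following sense:
\begin{equation}\label{EqnBessel}
\sum_j v(p_j)\,e_j(p)\le1\qquad\text{for all }p\in\G^n.
\end{equation}
To see this, draw $y\sim\nu_p$ and condition on $u=(|y_i|)_i$. The signs $\delta(y_j)$ with
$u_j=1$ are independent and uniform, and $\E[(2h-1)\delta(y_j)\mid u]=2F_j(u)-1$. Bessel's
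inequality gives $\sum_{j:u_j=1}(2F_j(u)-1)^2\le1$, and we average over $u$.

\begin{remark}
The proof uses the fact that the rule sees the samples but not $p_t$. In the related problem of
balancing random vectors online, a rule that sees the partial sums can suppress their rare
large coordinates with one sign per step~\cite{BS20}.
\end{remark}

\subsection{The planting experiment}
\label{SecPlant}

Here and in Theorem~\ref{ThmInfo}, suppose that
\begin{equation}\label{EqnRange}
\frac{\sqrt n}{\log n}\le K\le\sqrt n\log n,\qquad
\gamma=n^{-c_0},\qquad\eta=\sqrt\gamma,\qquad m=\lceil\gamma^{-5}\rceil .
\end{equation}
The absolute constant $c_0\in(0,\frac1{100})$ is fixed in Appendix~\ref{AppBlock}. Note that
$m\le K^{1/5}$. Let $T=Bm$ for an integer $B$, with $80K^{3/2}\le T\le K^2$. We call time $bm$
\emph{checkpoint} $b$.

For a path $(w_0,\dots,w_B)$, let $b^*$ be the first index at which it equals $\frac1n$. Define
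the event
\begin{equation}\label{EqnH}
\mathcal H=\Big\{b^*\le B,\ \ \sum_{b<b^*}\log\frac1{v(w_b)}\le C_1B\Big\},
\end{equation}
with $C_1$ as in Lemma~\ref{LemHit}. A \emph{decoy} is a neutral walk started at $\frac12$,
observed at the checkpoints and conditioned on $\mathcal H$. Each coordinate $j$ receives a
mark $S_j\sim\mathrm{Ber}(\eta)$ and a decoy $(Z_{b,j})_{b\le B}$. These are independent of
each other and of the run of the cGA, which they do not affect. At checkpoint $b$, a coordinate
with $S_j=1$ is
\begin{itemize}
\item \emph{released}, if its frequency was non-central at some checkpoint $b'\le b$;
\item \emph{exposed}, if it is not released and $Z_{b',j}=\frac1n$ for some $b'\le b$;
\item \emph{hidden}, otherwise.
\end{itemize}

An observer receives a transcript $W=(V_1,M_1,\dots,V_B,M_B)$ of displays and messages. Set
$V_0=p_0$. The display $V_{b+1,j}$ equals $Z_{b+1,j}$ if $j$ is hidden at checkpoint $b$, is
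blank if $j$ is exposed at checkpoint $b$, and equals the true frequency $p_{(b+1)m,j}$ in all
other cases. The message $M_b$ is ``stop'' if at least $\sqrt n$ coordinates have had true
frequency $\frac1n$ at some checkpoint $b'\le b$. The rest of the transcript is then blank.
Otherwise, $M_b$ contains
\begin{enumerate}
\item[(a)] the newly released coordinates and their true frequencies, and
\item[(b)] the mark of each coordinate whose display equals $\frac1n$ for the first time.
\end{enumerate}
Until a stop, the observer thus knows which coordinates are released or exposed. For each
non-exposed coordinate, the observer also knows a \emph{current value}. This is $Z_{b,j}$ if
$j$ is hidden, and $p_{bm,j}$ otherwise.

\section{Main results}
\label{SecMain}

We first bound $I(S;W)$, and then use the bound to control genetic drift and the runtime.

\subsection{Bound on mutual information}

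We describe a block of $m$ steps in one coordinate by a channel $\Ch_q$ from $\Sigma^m$ to
$\G$. On input $(\tilde z_0,\dots,\tilde z_{m-1})$, set $q_0=q$. At step $t$, \emph{convert}
each bit of $\tilde z_t$ independently: draw $U$ uniformly from $[0,q]$ if the bit is $1$ and
from $(q,1]$ if it is $0$, and replace the bit by $1\{U\le q_t\}$. With $z_t$ the converted
letter, put $q_{t+1}=\clip(q_t+\delta(z_t)/K)$. The output is $q_m$. Let $\Gamma_{q,A}$ be the
output law for the input law $\pi_{q,A}^{\otimes m}$. Conversion maps $\nu_q$ to $\nu_{q_t}$,
so $\Gamma_{q,1/2}$ is the $m$-step law of the neutral walk.

\begin{theorem}\label{ThmInfo}
Under Assumptions~\ref{AssGrid} and~\ref{AssRule}, the experiment of Section~\ref{SecPlant}
satisfies
\[
I(S;W)\le C\eta\Big(T+\frac{nK^2}{T}+\frac{nT+T^2}{K^2}\log n\Big).
\]
\end{theorem}

\begin{proof}
Let $W^{(b)}$ be the transcript up to and including $M_b$. By the chain rule,
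\begin{equation}\label{EqnChain}
I(S;W)\le\sum_{b<B}I(S;V_{b+1}\mid W^{(b)})+\sum_{b<B}H(M_{b+1}\mid W^{(b)},V_{b+1}).
\end{equation}

\emph{Messages.} The stop signal and the length of list (a) cost at most $2\log n$ per block,
and $B\log n\le\eta T$. Each entry of (a) costs at most $\log(n|\G|)\le2\log n$. By
Lemma~\ref{LemExit}, the expected total number of entries is at most $64\eta(nT+T^2)/K^2$. The
coordinates in (b) are determined by the displays, and each costs one bit. A coordinate occurs
in (b) at most once, and fewer than $\sqrt n\le\eta n$ unmarked ones occur, so the expected
number is at most $2\eta n$. As $T\le K^2$, the second sum in~\eqref{EqnChain} obeys the
claimed bound.

\emph{Reference law for the displays.} Fix $b$, write $p=p_{bm}$, and suppose that no stop has
occurred. This event depends only on the run up to time $bm$. Lemma~\ref{LemEstimate} provides
estimates $\hat A_j$ of $A_j(p)$ that are functions of $W^{(b)}$. For a non-exposed coordinate
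with current value $w_j$, put
\[
Q_j=(1-\tfrac1n)\,\Gamma_{w_j,\hat A_j}+\tfrac1n\,\mathrm{Unif}(\G),
\qquad\text{so that }Q_j\ge n^{-2}.
\]
Apply~\eqref{EqnGolden} with the product of the $Q_j$, and with $\F$ generated by $S$ and by
the run and the decoys up to checkpoint $b$. Given $\F$, the decoys are independent of each
other and of the run. The divergence is therefore a sum of one term for each hidden coordinate
and one term for all the coordinates that display true frequencies.

\emph{Hidden coordinates.} Let $\rho_{b,j}$ be the law of $Z_{b+1,j}$ given its past. We claim
that
\begin{equation}\label{EqnHidden}
D(\rho_{b,j}\|Q_j)\le\tfrac2n+2D(\rho_{b,j}\|\Gamma_{Z_{b,j},1/2})+m(2\hat A_j-1)^2 .
\end{equation}
If $|2\hat A_j-1|\le\frac12$, this follows from~\eqref{EqnTriangle}, because
\[
D_2(\Gamma_{w,1/2}\|\Gamma_{w,\hat A_j})\le m\chi^2(\nu_w\|\pi_{w,\hat A_j})
\le m(2\hat A_j-1)^2.
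\]
Otherwise, the left side of~\eqref{EqnHidden} is at most $2\log n\le m/4$.

By the chain rule and Lemma~\ref{LemHit}, we have
$\sum_b\E D(\rho_{b,j}\|\Gamma_{Z_{b,j},1/2})\le CK^2/T$. A hidden coordinate is marked and has
$v(p_j)\ge\frac38$. So Lemma~\ref{LemEstimate}(i) and~\eqref{EqnBessel} give
\[
\E\sum_{j\text{ hidden}}(2\hat A_j-1)^2\le\tfrac83\,\eta\,\E\sum_jv(p_j)e_j(p)\le\tfrac83\eta .
\]
Over all blocks, the hidden coordinates contribute at most $C\eta(nK^2/T+T)$.

\emph{True frequencies.} Let $P_j$ be the law of $p_{(b+1)m,j}$ given the run up to time $bm$
and all letters of coordinates $1,\dots,j-1$ in the current block. By the chain rule and
convexity, the remaining term is at most $\sum_j\E D(P_j\|Q_j)$, summed over the coordinates
that display true frequencies. For these, $w_j=p_j$. Lemma~\ref{LemMixed} and data processing
give
\[
D(P_j\|Q_j)\le C\Big(\tfrac1n+m\,v(p_j)\,d(A_j(p)\|\hat A_j)\Big)
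+C\log n\,\Hel^2(P_j,\Gamma_{p_j,A_j(p)}).
\]
By Lemma~\ref{LemEstimate}(ii), inequality~\eqref{EqnBessel}, and Lemma~\ref{LemBlock}, the
expected sum over $j$ is at most
\[
C\,(1+m\eta L_b+m\gamma\log^2n)\le Cm\eta L_b .
\]
Here $L_b\ge1$ are the numbers from Lemma~\ref{LemEstimate}, which satisfy $\sum_bL_b\le CB$.
Summing over $b$ gives $C\eta T$.
\end{proof}

\subsection{Consequences}

Let $N_T$ be the number of coordinates whose frequency equals $\frac1n$ at some time $t\le T$.

\begin{corollary}[Genetic drift]\label{CorDrift}
For every $\varepsilon>0$, there is $c_1\in(0,1)$ such that the following holds for all large
$n$. Under Assumptions~\ref{AssGrid} and~\ref{AssRule}, if $K\le c_1\sqrt n\log n$, then there
is a time $T$ with
\[
\P\big(N_T\ge\sqrt n\ \text{ and }\ T^*>T\big)\ge1-\varepsilon .
\]
\end{corollary}

\begin{proof}
First let $K\ge\sqrt n/\log n$, and let $E$ be the event that the experiment has no stop. It
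contains $\{N_T<\sqrt n\}$, it is independent of $S$, and it is determined by $W$. Every decoy
reaches $\frac1n$, so on $E$ every marked coordinate is named in some message, and $W$
determines $S$. Hence $H(S\mid W)\le\P(E^c)H(S)$, which gives
\[
I(S;W)\ge\P(E)H(S)\ge\P(E)\,\eta n\log\frac1\eta=\frac{c_0}2\,\P(E)\,\eta n\log n .
\]
By Theorem~\ref{ThmInfo},
\[
\P(N_T<\sqrt n)\le C\Big(\frac T{n\log n}+\frac{K^2}{T\log n}+\frac T{K^2}
+\frac{T^2}{nK^2}\Big).
\]
Fix $\lambda\ge1$, and let $T$ be the least multiple of $m$ exceeding $\lambda K^2/\log n$.
This choice is admissible for large $n$. The bound becomes
$C(\lambda^{-1}+\lambda^2c_1^2)+o(1)$, and Lemma~\ref{LemExit} bounds $\P(T^*\le T)$ by the
same expression. Choose $\lambda$ large, and then $c_1$ small.

Now let $K<\sqrt n/\log n$, and take $T=\lceil80K^2\rceil=o(n)$. The first $T$ iterations have
density at most $2^T$ with respect to the process with $h\equiv\frac12$. In that process, the
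coordinates are independent neutral walks. By Lemma~\ref{LemHit}, each reaches $\frac1n$ by
time $T$ with probability bounded below by a positive constant, so $N_T<\sqrt n$ has
probability $e^{-\Omega(n)}$. By symmetry, each sample is uniform on $\{0,1\}^n$, so $T^*\le T$
has probability at most $2T2^{-n}$. Both bounds are $o(2^{-T})$.
\end{proof}

\begin{theorem}[Runtime]\label{ThmRuntime}
For every $\varepsilon>0$, there are $c>0$ and $n_0$ such that for all $n\ge n_0$, all $K$ and
$h$ satisfying Assumptions~\ref{AssGrid} and~\ref{AssRule}, and every target string,
\[
\P\Big(T^*\ge c\,\min\{K\sqrt n+n\log n,\ 1.1^n\}\Big)\ge1-\varepsilon .
\]
In particular, $\E T^*=\Omega(n\log n)$, uniformly in $K$ and $h$.
\end{theorem}

\begin{proof}
Take $c_1$ from Corollary~\ref{CorDrift}, applied with $\varepsilon/2$. If
$K>c_1\sqrt n\log n$, then $n\log n\le K\sqrt n/c_1$. The claim then follows from
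Lemma~\ref{LemExit} with $T=\lfloor c'\min\{K\sqrt n,1.1^n\}\rfloor$ and $c'$ small.

Otherwise, $K\sqrt n\le n\log n$. Let $T'=\lfloor\frac18n\log n\rfloor$. Generate each sampled
bit as $1\{U\le p_{t,j}\}$ with $U$ uniform on $[0,1]$. Set aside $\lceil\sqrt n\rceil$
independent sequences of uniform variables. The $l$th coordinate to reach $\frac1n$, with ties
broken by index, uses the $l$th sequence from then on. This does not change the law of the run.
Since $(1-\frac1n)^{2T'}\ge n^{-1/3}$, with probability $1-o(1)$ some sequence begins with
$2T'$ values above $\frac1n$. On the event of Corollary~\ref{CorDrift}, this sequence is
assigned at some time $\tau\le T$. Its coordinate then shows only zeros in iterations
$\tau,\dots,\tau+T'-1$. As $T^*>T$, it follows that $T^*>T'$.
\end{proof}

\section{Examples}
\label{SecExamples}

\subsection{Functions with a unique optimum}

Take the optimum as the target. For polynomially bounded $K$, Theorem~\ref{ThmRuntime} gives
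$\E T^*=\Omega(K\sqrt n+n\log n)$. Sudholt and Witt~\cite{SW19} proved that
$\E T^*=O(K\sqrt n)$ on \textsc{OneMax} when $K$ is polynomially bounded and at least a
sufficiently large multiple of $\sqrt n\log n$. For these $K$, \textsc{OneMax} is therefore an
easiest function with a unique optimum, up to a constant factor. Moreover,
\[
\inf_K\ \min_{f\text{ with a unique optimum}}\ \E T^*=\Theta(n\log n).
\]

\subsection{Noisy and randomly changing fitness}

Suppose the evaluations are corrupted by noise, or a new fitness function is drawn in each
iteration, and that this randomness is i.i.d.\ across iterations. Let $\tilde h(x,x')$ be the
probability that the first sample $x$ beats the second sample $x'$. The letters $Y_t$ then have
the same law as under the rule $h(x,x')=\frac12(\tilde h(x,x')+1-\tilde h(x',x))$, which
satisfies Assumption~\ref{AssRule}. Hence no noise of this kind reduces the runtime to
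$o(n\log n)$.

\subsection{Non-transitive comparisons}

The rule $h$ may be any tournament on $\{0,1\}^n$, such as the outcome of a game played between
the two samples. Theorem~\ref{ThmRuntime} then bounds the time needed to sample any prescribed
strategy by self-play.

\section{Conclusion}
\label{SecConclusion}

We have shown that the $\Omega(n\log n)$ bound for the cGA holds for every function with a
unique optimum. A mutual information bound for noisy iterations takes the place of the
domination arguments that fail for this algorithm. The method has limitations. Our failure
probability is an arbitrarily small constant, whereas the bounds for specific functions hold
with high probability. We treat a single target, and the rule must not depend on the history.
It would be interesting to allow many optima, to obtain the corresponding theorem for the
univariate marginal distribution algorithm, and to find the best possible runtime for each
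$K=o(\sqrt n\log n)$.

\appendix

\section{Proofs of supporting lemmas}

\begin{lemma}\label{LemExit}
For any $K$ and $T$, the expected number of coordinates that are non-central at some time
$t\le T$ is at most $64(nT+T^2)/K^2$. Moreover,
\[
\P(T^*\le T)\le128\Big(\frac T{K^2}+\frac{T^2}{nK^2}\Big)+2T\Big(\frac34\Big)^{n/2}.
\]
\end{lemma}

\begin{proof}
The conditional mean of $\delta(Y_{t,j})$ is $b_{t,j}=v(p_{t,j})(2A_j(p_t)-1)$, and
$\|b_t\|_2\le1$ by~\eqref{EqnBessel}. Coordinate $j$ can become non-central by time $T$ only if
the martingale $\sum_t(\delta(Y_{t,j})-b_{t,j})$ exceeds $K/8$ in absolute value, or if
$\sum_{t<T}|b_{t,j}|>K/8$. By Kolmogorov's inequality, the first event has probability at most
$64T/K^2$. The second holds for at most $64T^2/K^2$ coordinates, since
$\sum_j(\sum_t|b_{t,j}|)^2\le T^2$. The last claim follows from Markov's inequality, because a
sample equals the target with probability at most $(3/4)^{n/2}$ while half of the frequencies
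are central.
\end{proof}

\begin{lemma}\label{LemHit}
For any $K$ and any integer $T\ge80K^{3/2}$, the neutral walk started at $\frac12$ reaches
$\frac1n$ by time $T$ with probability at least $e^{-C(1+K^2/T)}$. In the setting of
Section~\ref{SecPlant}, the event $\mathcal H$ has probability at least $e^{-CK^2/T}$ under the
neutral walk, for a suitable absolute constant $C_1$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first time the walk $q_t$ leaves $(\frac1n,\frac34]$, and put
$\lambda=80K/T$. Before $\tau$ we have $q_t\ge1/K$, so $\theta(q_t):=\lambda/\sqrt{q_t}\le1$.
Consider the tilted walk that draws its letters from $\pi_{q,(1-\theta(q))/2}$ until time
$\tau$, and is neutral afterward. Before $\tau$, its mean increment is
$-v(q)\theta(q)/K\le-\lambda\sqrt q/(2K)$. By concavity, $q_t^{1/4}$ decreases in conditional
mean by at least $10q_t^{-1/4}/T$. Hence $\E\sum_{t<\tau}q_t^{-1/4}\le T/10$. The stopped walk
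is a nonnegative supermartingale, so it exits above $\frac34$ with probability at most
$\frac23$. Thus the event
\[
\mathcal H_0=\Big\{q_\tau=\tfrac1n,\ \ \sum_{t<\tau}q_t^{-1/4}\le T\Big\}
\subseteq\{\tau\le T\}
\]
has tilted probability at least $\frac15$. Over $T$ steps, the relative entropy of the tilted
walk with respect to the neutral walk is at most $T\max_q v(q)\theta(q)^2\le2\lambda^2T$. By
data processing, the neutral probability of $\mathcal H_0$ is at least
$\exp(-5(2\lambda^2T+\log2))$.

For the second claim, note that after time $\tau$ the neutral walk stays at $\frac1n$ until
checkpoint $\lceil\tau/m\rceil$ with probability at least $(1-\frac2n)^m\ge\frac12$. Then
$b^*=\lceil\tau/m\rceil\le B$. Let $b\le b^*-2$ and $bm\le t<(b+1)m$. Since $m\le\sqrt K$ and
$q_{bm}\ge1/K$, we have $q_t\le q_{bm}+m/K\le2\sqrt{q_{bm}}$. Therefore
\[
\log(1/v(q_{bm}))\le\log(2/q_{bm})\le Cq_t^{-1/4}.
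\]
Averaging over $t$ shows that these blocks contribute at most $CT/m=CB$ to the sum
in~\eqref{EqnH}. The last block contributes at most $\log(2K)\le B$.
\end{proof}

\begin{lemma}\label{LemMixed}
If $P,R,Q$ are laws on a finite set and $Q\ge n^{-2}$, then
\[
D(P\|Q)\le C\,D(R\|Q)+C\log n\,\Hel^2(P,R).
\]
\end{lemma}

\begin{proof}
Up to absolute constant factors, $x\log(x/y)-x+y$ equals
$(\sqrt x-\sqrt y)^2(1+\log_+(x/y))$. Let $x,r,y$ be the masses of $P,R,Q$ at a point, so that
$\log_+(x/y)\le2\log n$. If $x>\max\{y,4r\}$, then
$(\sqrt x-\sqrt y)^2\le x\le4(\sqrt x-\sqrt r)^2$. Otherwise,
$\log_+(x/y)\le\log4+\log_+(r/y)$, and we use
$(\sqrt x-\sqrt y)^2\le2(\sqrt x-\sqrt r)^2+2(\sqrt r-\sqrt y)^2$. Summing over the points
gives the claim.
\end{proof}

\begin{lemma}\label{LemEstimate}
In the planting experiment, there are numbers $L_b\ge1$ with $\sum_{b<B}L_b\le CB$ and the
following property. For each $b<B$, there are functions $\hat A_j\in[\eta,1-\eta]$ of
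$W^{(b)}$ such that, conditionally on any run up to time $bm$ with no stop, and with
$p=p_{bm}$:
\begin{enumerate}
\item[(i)] $\hat A_j$ is independent of $S_j$, and $\E(2\hat A_j-1)^2\le e_j(p)$;
\item[(ii)] $\E\,d(A_j(p)\|\hat A_j)\le C\eta L_b\,e_j(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} We correct the bias as in randomized response~\cite{War65}. Given a law
$\kappa$ on $\{0,1,2\}$, and with $w_i$ the current value, define
\[
\hat\beta_i=\begin{cases}
\beta_{1/2}&\text{if $i$ is exposed},\\
\beta_{w_i}&\text{if $i$ is released, or is not exposed and has had a non-central display},\\
\dfrac{\beta_{w_i}-\eta\kappa}{1-\eta}&\text{otherwise}.
\end{cases}
\]
For central $w$, the entries of $\beta_w$ are at least $\frac1{16}$. So the last expression is
a law with entries at least $\frac1{32}$. If $i$ is marked and not released, then $\hat\beta_i$
is a function $\psi_\kappa$ of its decoy alone. The map $\kappa\mapsto\E\psi_\kappa$ is a
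contraction of the simplex, and we take $\kappa$ to be its fixed point. Put
$L_b=1+\E\log(1/\min\psi_\kappa)$. Since $\min\beta_w\ge v(w)^2/4$, the
definition~\eqref{EqnH} gives $\sum_bL_b\le CB$.

Condition on the run. The $\hat\beta_i$ are then independent, and $\hat\beta_i$ depends only on
the mark and decoy of $i$. If frequency $i$ has been non-central at a checkpoint, then
$\hat\beta_i=\beta_{p_i}$. Otherwise, $\beta_{p_i}\ge\frac1{16}$, and there are two cases. With
probability $1-\eta$, we have $\hat\beta_i=(\beta_{p_i}-\eta\kappa)/(1-\eta)$, so that
$|\hat\beta_i/\beta_{p_i}-1|\le C\eta$. With probability $\eta$, we have
$\hat\beta_i=\psi_\kappa$. Thus $\E\hat\beta_i=\beta_{p_i}$ for every $i$. Let
\[
\hat A_j=\eta+(1-2\eta)\,\E_{\hat\beta}F_j,\qquad\hat\beta=\textstyle\bigotimes_i\hat\beta_i .
\]
This does not involve $\hat\beta_j$, and Jensen's inequality completes the proof of (i).

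\emph{A logarithmic estimate.} Let $F:\{0,1,2\}^n\to[\eta,1]$ have mean $a$ and variance
$\sigma^2$ under $\beta_p$. We claim that
\begin{equation}\label{EqnLog}
\E\log\frac a{\E_{\hat\beta}F}\le C\eta L_b\,\frac{\sigma^2}{a^2}.
\end{equation}
Let $a_i$ be the mean of $F$ when coordinates $1,\dots,i$ are drawn from $\hat\beta$ and the
others from $\beta_p$. This is a martingale from $a_0=a$ to $a_n=\E_{\hat\beta}F$. Write $\E_i$
for expectation given $\hat\beta_1,\dots,\hat\beta_i$. Let $s_i^2$ be the variance of
$\E[F\mid u_i]$ under the product law defining $a_{i-1}$. By Jensen's inequality, $s_i^2$ is at
most the second moment of the $i$th Doob increment of $F$ under that law. This second moment is
linear in each of $\hat\beta_1,\dots,\hat\beta_{i-1}$. Hence $\sum_{i>l}\E_ls_i^2$ is at most
the variance of $F$ under the law defining $a_l$. In particular,
\[
\sum_i\E s_i^2\le\sigma^2,\qquad\sum_{i>l}\E_ls_i^2\le a_l .
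\]
We always have $|a_i-a_{i-1}|\le4s_i$ and $a_i/a_{i-1}\ge\min(\hat\beta_i/\beta_{p_i})$. If $i$
is unmarked, then $|a_i-a_{i-1}|\le C\eta s_i$. Using
$x-1-\log x\le4(x-1)^2(1+\log_+\frac1x)$, we obtain
\[
\E_{i-1}(a_i-a_{i-1})^2\le C\eta s_i^2,\qquad
\E_{i-1}\log\frac{a_{i-1}}{a_i}\le C\eta L_b\frac{s_i^2}{a_{i-1}^2}.
\]
Let $l$ be the first index with $a_l<a/2$, or $l=n$ if there is none. Then
$\E\log(a/a_l)\le C\eta L_b\sigma^2/a^2$ and $\P(l<n)\le C\eta\sigma^2/a^2$. Since
$a_n\ge\eta$, Chebyshev's inequality also gives
\[
\E_l\log\frac{a_l}{a_n}\le\log2+\frac{C\eta}{a_l}\log\frac{a_l}\eta\le C .
\]
These three bounds prove~\eqref{EqnLog}.

\emph{Proof of (ii).} Write $A=A_j(p)$, take $F=\eta+(1-2\eta)F_j$, and keep the notation
$a,\sigma^2$. Then
\[
d(A\|\hat A_j)=d(A\|a)+A\log\frac a{\hat A_j}+(1-A)\log\frac{1-a}{1-\hat A_j}.
\]
By convexity, $d(A\|a)\le2\eta\,d(A\|\frac12)\le2\eta e_j(p)$. Since $A\le2a$, the second term
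has mean at most $C\eta L_b\sigma^2/a$. If $a\ge\frac14$, then $\sigma^2/a\le e_j(p)$. If
$a<\frac14$, then $\sigma^2/a\le1\le4(2a-1)^2\le4e_j(p)$. The third term is treated in the same
way, with $1-F$ in place of $F$.
\end{proof}

\section{Details for a block of iterations}
\label{AppBlock}

This appendix proves that the coordinates move nearly independently over a block. We
assume~\eqref{EqnRange} throughout.

\begin{lemma}\label{LemBlock}
Start the cGA at any $p_0=p\in\G^n$. Let $P_j$ be the law of $p_{m,j}$ given
$(Y_{t,i})_{t<m,\,i<j}$. If $c_0$ is small enough, then
\[
\sum_j\E\,\Hel^2\big(P_j,\Gamma_{p_j,A_j(p)}\big)\le Cm\gamma\log n .
\]
\end{lemma}

We write $X\preceq Y$, or $X=O^*(Y)$, if $|X|\le m^CY$ with $C$ independent of $c_0$. Thus
$1/\gamma\preceq1$ and $n/K^2\preceq1$. The notation is used finitely many times. We choose
$c_0$ so small that each term $O^*(K^{-1/2})$ below is at most $\gamma$.

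\subsection{Stability of the sampling law}

Fix a coordinate $j$ and $t\le m$, and write $q=p_j$, $q_t=p_{t,j}$, and $v=v(q)$. We have
$\P(q_t\ne q)\le mv$ and $|q_t-q|\le m/K$. Put $\xi_j=(q_t-q)/\sqrt{q(1-q)}$. Then
\begin{equation}\label{EqnMoments}
\E|q_t-q|\preceq\frac vK,\qquad\E(q_t-q)^2\preceq\frac v{K^2},\qquad
\xi_j^2\preceq1,\qquad\E(\xi_j^2+\xi_j^4)\preceq\frac1{K^2}.
\end{equation}
If $\epsilon_1,\epsilon_2$ are the two bits of a letter, standardized under $\nu_q$, then
\begin{equation}\label{EqnRatio}
\nu_{q_t}/\nu_q-1=\xi_j(\epsilon_1+\epsilon_2)+\xi_j^2\,\epsilon_1\epsilon_2 .
\end{equation}

\begin{lemma}\label{LemStable}
Let $\phi$ map $\Sigma^n$ to a Hilbert space, with $\sup\|\phi\|\preceq1$. For $t\le m$,
\[
\E\big\|\E_{\nu_{p_t}}\phi-\E_{\nu_p}\phi\big\|^2\preceq K^{-2}.
\]
Consequently, for any random vector $\Delta$ with $\E\|\Delta\|^2\preceq1$,
\begin{equation}\label{EqnPair}
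\E\langle\Delta,\E_{\nu_{p_t}}\phi\rangle=\langle\E\Delta,\E_{\nu_p}\phi\rangle+O^*(K^{-1}).
\end{equation}
\end{lemma}

\begin{proof}
By the triangle inequality and the Markov property, it suffices to treat $t=1$. Since $2h\le2$,
we may take $h\equiv\frac12$ at the cost of a factor $2$. The $p_{1,j}$ are then independent.
Let $\bar\nu_j=\E\nu_{p_{1,j}}$. We have $\E\xi_j=0$, except at the borders, where
$(\E\xi_j)^2\le1/(nK^2)$. By~\eqref{EqnMoments} and~\eqref{EqnRatio},
\[
\sum_j\chi^2(\bar\nu_j\|\nu_{p_j})=\sum_j\big(2(\E\xi_j)^2+(\E\xi_j^2)^2\big)\preceq K^{-2}.
\]
So Pinsker's inequality bounds the squared bias by $O^*(K^{-2})$. Next,
$\bar\nu_j\ge\frac12\nu_{p_j}$, which gives
\[
\E\chi^2(\nu_{p_{1,j}}\|\bar\nu_j)\le2\E\chi^2(\nu_{p_{1,j}}\|\nu_{p_j})\preceq K^{-2}.
\]
The left side bounds the squared maximal correlation between $p_{1,j}$ and a letter drawn from
$\nu_{p_{1,j}}$. The maximal correlation of a family of independent pairs is the largest of the
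individual ones~\cite{Wit75}. Applying this to each component of $\phi$ bounds the variance by
$O^*(K^{-2})$. Equation~\eqref{EqnPair} follows by Cauchy--Schwarz.
\end{proof}

\subsection{A single coordinate}

\begin{lemma}\label{LemColumn}
Let $\mu_0,\dots,\mu_{m-1},\bar\mu$ be laws on $\Sigma$ whose densities with respect to $\nu_q$
lie in $[\gamma,1/\gamma]$. Put
\[
s=\frac1m\sum_t\chi^2(\mu_t\|\bar\mu),\qquad
\zeta=m\,\chi^2\Big(\frac1m\sum_t\mu_t\,\Big\|\,\bar\mu\Big).
\]
Then the outputs of $\Ch_q$ for the input laws $\mu=\bigotimes_t\mu_t$ and
$\bar\mu^{\otimes m}$ are at squared Hellinger distance at most $C(s+\zeta)$.
\end{lemma}

\begin{proof}
We may assume $s\le\frac12$. Let $\mu^{\rm sym}$ be the average of $\mu$ over permutations of
the $m$ positions. We first bound its distance from $\bar\mu^{\otimes m}$ through a permanent,
following Han and Niles-Weed~\cite{HN24}. Regard $f_t=\mu_t/\bar\mu$ as a vector in
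$L^2(\bar\mu)\cong\mathbb R^4$. Let $M=\frac1m\sum_tf_tf_t^{\top}$ have eigenvalues
$\lambda_1\ge\dots\ge\lambda_4\ge0$, and let $X$ be a standard complex Gaussian vector. Wick's
formula and the AM--GM inequality give
\begin{align*}
1+\chi^2(\mu^{\rm sym}\|\bar\mu^{\otimes m})
&=\frac{\operatorname{perm}(\langle f_t,f_{t'}\rangle)_{t,t'}}{m!}
=\frac{\E\prod_t|\langle f_t,X\rangle|^2}{m!}\\
&\le\frac{\E(X^*MX)^m}{m!}=\sum_{k_1+\dots+k_4=m}\ \prod_i\lambda_i^{k_i}.
\end{align*}
In an orthonormal basis that begins with the constant function,
$M=\left(\begin{smallmatrix}1&b^\top\\b&M'\end{smallmatrix}\right)$, where $\|b\|^2=\zeta/m$
and $\operatorname{tr}M'=s\le\frac12$. Hence $1\le\lambda_1\le1+2\zeta/m$ and
$\lambda_2+\lambda_3+\lambda_4\le s$. The last sum is at most $e^{2\zeta}/(1-s)$, so
\begin{equation}\label{EqnSym}
\Hel^2(\mu^{\rm sym},\bar\mu^{\otimes m})\le2\zeta+2s .
\end{equation}

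Next, we show that the channel nearly ignores the order of its input. Let
$\alpha=4m^2/\sqrt K$. We find a permutation-invariant set $\mathcal M\subseteq\Sigma^m$ such
that on every input outside $\mathcal M$, the output equals
$\clip(q+\frac1K\sum_t\delta(\tilde z_t))$ with probability at least $1-\alpha$.

If $v(q)\ge K^{-1/2}$, take $\mathcal M=\emptyset$. No border can be reached in $m$ steps, and
conversion changes each bit with probability at most $2m/\sqrt K$. If $v(q)<K^{-1/2}$, assume
$q<\frac12$ by symmetry, and let $\mathcal M$ consist of the inputs with at least two letters
different from $00$. Outside $\mathcal M$, no bit is changed up to and including the first such
letter. Until a change occurs, each later bit is changed with probability at most $2/K$.

Outside $\mathcal M$, the channel is thus a mixture of a symmetric function, with weight
$1-\alpha$, and another channel. The functional $\Hel^2$ is homogeneous and subadditive on
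pairs of finite measures, and satisfies data processing. The quantity to be bounded is
therefore at most
\[
\Hel^2(\mu^{\rm sym},\bar\mu^{\otimes m})+\alpha\Hel^2(\mu,\bar\mu^{\otimes m})
+\sum_{x\in\mathcal M}\Big(\sqrt{\mu(x)}-\sqrt{\bar\mu^{\otimes m}(x)}\Big)^2 .
\]
The second term is at most $\alpha ms$. In the third, replace the factors $\mu_t$ by $\bar\mu$
one at a time, and apply Cauchy--Schwarz. For each $t$, membership in $\mathcal M$ requires a
letter other than $00$ at a position other than $t$. This has probability at most
$2mq/\gamma\preceq K^{-1/2}$. So both terms are $O^*(K^{-1/2})\,s\le s$, and~\eqref{EqnSym}
completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{LemBlock}}

View $(Y_{t,j})$ as an array with rows $t<m$ and columns $j\le n$. We approximate its law by
one that can be sampled column by column. Let $\mathbb H=\bigoplus_jL^2(\nu_{p_j})$.

\emph{Step 1: Factoring the selection rule.} Let $g=\gamma+(1-2\gamma)h$. Under $\nu_p$, let
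$g_j=\E[g\mid y_1,\dots,y_j]$ and $\Lambda_j=\sum_{i\le j}\Var(g_i\mid y_{<i})$. Then
$g_0=\frac12$ and $\E\Lambda_n\le\frac14$, and $\Lambda_j$ depends only on $y_{<j}$. For
$z\in\Sigma$, define
\[
r_j(z;y)=\begin{cases}g_j(y_{<j},z)/g_{j-1}(y_{<j})&\text{if }\Lambda_j\le1/\gamma,\\
1&\text{otherwise}.\end{cases}
\]
This is a density with respect to $\nu_{p_j}$ with values in $[\gamma,1/\gamma]$, and it
depends on $y$ only through $y_{<j}$. The vector $r(y)=(r_j(\cdot\,;y))_j\in\mathbb H$
satisfies
\begin{equation}\label{EqnNorm}
\|r(y)-1\|^2\le\gamma^{-3}\qquad\text{for all }y.
\end{equation}
The product $G(y)=\prod_jr_j(y_j;y)$ telescopes. It is at least $2\gamma$, and it equals
$2g(y)$ unless $\Lambda_n>1/\gamma$. By Markov's inequality and Lemma~\ref{LemStable},
$\P(\Lambda_n(Y_t)>1/\gamma)\le\gamma/2+O^*(K^{-1})$. Therefore
\begin{equation}\label{EqnG}
\E\log\frac{2h(Y_t)}{G(Y_t)}\le C\gamma\log n\qquad\text{for }t<m.
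\end{equation}

\emph{Step 2: The approximating array.} Put $\mu_{t,j}=r_j(\cdot\,;Y_t)\,\nu_{p_j}$. Define a
law $R$ on arrays as follows. Entry $(t,j)$ is drawn from $\mu_{t,j}$ and then converted from
frequency $p_j$ to frequency $p_{t,j}$, as in $\Ch_{p_j}$. Let $P$ be the true law of the
array. We claim that
\begin{equation}\label{EqnPR}
D(P\|R)\le Cm\gamma\log n .
\end{equation}
Fix $t$. Let $\tilde z\sim\nu_{p_j}$, and let $z\sim\nu_{p_{t,j}}$ be its conversion. Under
$R$, entry $(t,j)$ has density $\tilde r_j(z)=\E[r_j(\tilde z)\mid z]\ge\gamma$ with respect to
$\nu_{p_{t,j}}$. By the chain rule over rows and~\eqref{EqnG}, it suffices to bound
$\E\sum_j\log(r_j/\tilde r_j)(Y_{t,j})$ from above by $O^*(K^{-1/2})$. We have
\begin{equation}\label{EqnSplit}
\log\frac{r_j}{\tilde r_j}\le(r_j-\tilde r_j)+\gamma^{-1}|r_j-\tilde r_j|\,|\tilde r_j-1| .
\end{equation}
Let $\E^0$ denote expectation when $p_t$ has its true law but $Y_t$ is drawn from $\nu_{p_t}$.
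For nonnegative functions of $(p_t,Y_t)$, we have $\E\le2\E^0$. We first show that
\begin{equation}\label{EqnEnergy}
\mathcal E:=\E^0\sum_j(r_j-\tilde r_j)^2(Y_{t,j})\preceq K^{-1}.
\end{equation}
For a letter $c$, let $J_j(c)=\P(z\ne\tilde z,\ c\in\{z,\tilde z\}\mid p_{t,j})$. Given $p_t$
and $Y_{t,<j}$, Jensen's inequality bounds the mean of the $j$th term by
\[
\E(r_j(z)-r_j(\tilde z))^2\le2\sum_cJ_j(c)(r_j(c)-1)^2 .
\]
So $\mathcal E\le2\E\langle\Delta',\E_{\nu_{p_t}}\phi'\rangle$, where
$\Delta'_j=J_j/\nu_{p_j}$ and $\phi'_j=(r_j-1)^2$. By~\eqref{EqnNorm},
$\sup\|\phi'\|\preceq1$. Let $\omega=|p_{t,j}-p_j|$, and let $b_1,b_2$ be the probabilities of
the two bits of $c$ under $\mathrm{Ber}(p_j)$. Then $J_j(c)\le\omega(b_1+b_2+2\omega)$, which
gives $\|\Delta'_j\|^2\le C(\xi_j^2+\xi_j^4)$ and $\E\|\Delta'\|^2\preceq1$. Since
$v(p_j)\le2\min\{b_1,b_2\}$, the bounds~\eqref{EqnMoments} also give
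\[
\E J_j(c)\preceq\frac{\nu_{p_j}(c)}K+\frac{v(p_j)}{K^2}
\le\frac{\nu_{p_j}(c)+v(p_j)^2+K^{-2}}K\preceq\frac{\nu_{p_j}(c)+1/n}K .
\]
Hence $\langle\E\Delta',\E_{\nu_p}\phi'\rangle\preceq K^{-1}$, and~\eqref{EqnPair}
proves~\eqref{EqnEnergy}.

By Jensen's inequality and~\eqref{EqnNorm},
$\E^0\sum_j(\tilde r_j-1)^2(Y_{t,j})\le\gamma^{-3}$. By Cauchy--Schwarz, the second terms
in~\eqref{EqnSplit} thus contribute $O^*(K^{-1/2})$.

Under $\E^0$, the sum of the first terms is a martingale in $j$ plus the compensator
$\langle\Delta,r(Y_t)-1\rangle$, where $\Delta_j=\nu_{p_{t,j}}/\nu_{p_j}-1$. The martingale has
second moment at most $\mathcal E$ under $\E^0$, so its true expectation is $O^*(K^{-1/2})$. By
\eqref{EqnMoments} and~\eqref{EqnRatio}, $\E\|\Delta\|^2\preceq1$. Applying~\eqref{EqnPair}
with $\phi=2h\,(r-1)$ shows that the true expectation of the compensator is
$O^*(\|\E\Delta\|+K^{-1})$.

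It remains to bound $\|\E\Delta\|^2=\sum_j\big(2(\E\xi_j)^2+(\E\xi_j^2)^2\big)$. At step $s$,
frequency $j$ has conditional mean increment $v(p_{s,j})(2A_j(p_s)-1)/K$, up to a clipping
error of at most $2/(nK)$. Also $\E v(p_{s,j})\preceq v(p_j)$ by~\eqref{EqnMoments}.
Cauchy--Schwarz and~\eqref{EqnBessel} give
\[
\sum_j(\E\xi_j)^2\preceq\frac1{K^2}\sum_j\Big(\sum_{s<t}\E\big[v(p_{s,j})e_j(p_s)\big]
+\frac1{n^2v(p_j)}\Big)\preceq\frac1{K^2}.
\]
Finally, $\sum_j(\E\xi_j^2)^2\preceq n/K^4\preceq K^{-2}$. This proves~\eqref{EqnPR}.

Under $R$, the law of an entry depends only on earlier entries in its own row and its own
column. So given columns $1,\dots,j-1$, the law of $p_{m,j}$ under $R$ is the output of
$\Ch_{p_j}$ for the input law $\bigotimes_t\mu_{t,j}$. Call this law $R_j$. The chain rule over
columns and~\eqref{EqnPR} yield
\begin{equation}\label{EqnOne}
\sum_j\E\Hel^2(P_j,R_j)\le D(P\|R)\le Cm\gamma\log n .
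\end{equation}

\emph{Step 3: Averaging over the block.} Let $\bar r=\E r(Y_0)$ and
$\bar\mu_j=\bar r_j\nu_{p_j}$. Let $\bar R_j$ be the output of $\Ch_{p_j}$ for the input law
$\bar\mu_j^{\otimes m}$. Split $\sum_t(r(Y_t)-\bar r)$ into a martingale and its compensator.
By~\eqref{EqnNorm} and Lemma~\ref{LemStable} with $\phi=2h\,(r-1)$,
\[
\E\Big\|\sum_{t<m}(r(Y_t)-\bar r)\Big\|^2\le2m\gamma^{-3}+O^*(K^{-2}).
\]
Apply Lemma~\ref{LemColumn} to each column, and call its two quantities $s_j$ and $\zeta_j$.
Since $\bar r_j\ge\gamma$, we have $\sum_js_j\le4\gamma^{-4}$ by~\eqref{EqnNorm}, and
$\E\sum_j\zeta_j\le3\gamma^{-4}$ by the last display. As $m\ge\gamma^{-5}$,
\begin{equation}\label{EqnTwo}
\sum_j\E\Hel^2(R_j,\bar R_j)\le C\gamma^{-4}\le Cm\gamma .
\end{equation}

\emph{Step 4: Identifying the average.} The letter $Y_{0,j}$ has law $\pi_{p_j,A_j(p)}$. The
chain rule within row $0$, joint convexity, and~\eqref{EqnG} give
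\[
\sum_jD(\pi_{p_j,A_j(p)}\|\bar\mu_j)\le D(2h\nu_p\|G\nu_p)\le C\gamma\log n .
\]
By data processing, $\sum_j\Hel^2(\bar R_j,\Gamma_{p_j,A_j(p)})\le Cm\gamma\log n$. Together
with~\eqref{EqnOne}, \eqref{EqnTwo}, and the triangle inequality for $\Hel$, this proves
Lemma~\ref{LemBlock}. \qed

\end{document}
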